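\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\vb}{\vspace{2mm}}
\newcommand{\DD}{{\rm d}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Sk}{{\mathbb D}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\Th}{\mbox{\rm\TH}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\begin{document}

\title[An elementary proof of a functional CLT]{An elementary proof of the functional central limit theorem for a Markov-modulated infinite-server queue}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Molecules are produced at a rate set by a finite irreducible Markov chain, and each decays at a fixed rate. The production rates are multiplied by $N$ and the rates of the chain by $N^\alpha$, with $\alpha>0$. Anderson, Blom, Mandjes, Thorsdottir and De Turck showed that the centered and normalized number of molecules converges weakly to a process of Ornstein-Uhlenbeck type, provided its initial value converges. We derive their theorem from one explicit exponential martingale, which gives both the Gaussian limit and tightness. The proof treats all $\alpha$ at once. It uses no law of large numbers, no quadratic variations and no other central limit theorem.
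\end{abstract}

\maketitle

\section{Introduction}
A gene that switches between levels of activity produces molecules at a rate that is itself random. A basic reaction network with this feature has a single species, driven by an irreducible Markov chain $J(\cdot)$ on $\{1,\ldots,d\}$, the {\it background process}. Molecules appear at rate $\lambda_{J(t)}$, and each disappears at rate $\mu$. Their number $M(t)$ is the content of an infinite-server queue with Markov-modulated input.

Anderson, Blom, Mandjes, Thorsdottir and De Turck \cite[Thm.\ 4.1]{ABMTT} proved a functional central limit theorem ({\sc f-clt}) for this model. Multiply the arrival rates by $N$ and the rates of $J(\cdot)$ by $N^\alpha$, where $\alpha>0$, and put $\beta=\min\{\alpha,1\}/2$. Center the number of molecules and divide by $N^{1-\beta}$. If the resulting process converges in distribution at time $0$, then it converges weakly to a process of Ornstein-Uhlenbeck ({\sc ou}) type. The noise in the limit comes from arrivals and departures if $\alpha>1$, from the background process if $\alpha<1$, and from both if $\alpha=1$.

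This paper gives a short and elementary proof of that theorem. We apply the generator of $(M,J)$ to a function of the form $z(t)^m\,r_i(t)$. The first factor removes the dependence on the number of molecules $m$ exactly, and the second removes the dependence on the background state $i$ up to a uniformly small error. The outcome is an exponential martingale whose compensator is deterministic up to that error, so nothing is left to average. The fact that it has mean one yields the finite-dimensional distributions, and Doob's inequality yields tightness.

\vb

The proof in \cite{ABMTT} has four stages: (i)~laws of large numbers for the state frequencies of $J(\cdot)$ and for the queue, (ii)~identification of limiting quadratic covariations, (iii)~the martingale central limit theorem ({\sc m-clt}), applied first to the state frequencies and then to the arrivals and departures, and (iv)~passage to the limit in an integral equation, for each of the three regimes. The extensions to modulated service \cite{BDM16} and to networks \cite{JMDW} also rest on the {\sc m-clt}, while \cite{LPM} goes through a {\sc f-clt} for the arrival process. The most economical earlier scheme we know is the general one of Kang, Kurtz and Popovic \cite{KKP}, where a Poisson equation merges both sources of noise into a single martingale. It still requires averaging, a fluid limit, convergence of the quadratic variation, the {\sc m-clt} and the integral equation. None of these steps occurs below.

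Closest to our computation is the work of Blom, De Turck and Mandjes \cite{BDM15}. They expand the partial differential equations for the generating function of the queue, and obtain convergence of the finite-dimensional distributions, but not tightness. We place a similar expansion inside a martingale, where it controls the whole path.

\vb

The ingredients have well-known sources. The factor $z(t)^m$ comes from the space-time harmonic functions of the M/M/$\infty$ queue used by Fricker, Robert and Tibi \cite{FRT}; see also \cite{ST}. The factor $r_i(t)$ approximates the eigenvector in the Wald martingale of a Markov additive process \cite[Ch.\ XI]{ASMU}, and is a perturbed test function in the sense of \cite{PSV}. The use of exponential martingales to control oscillations and to identify a law is familiar from Stroock and Varadhan \cite{SV}. Our contribution is to combine them into a direct proof.

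\vb

Section \ref{sec:model} contains the model and the textbook facts we need. The martingale is constructed in Section \ref{sec:mart}, and the {\sc f-clt} (Thm.\ \ref{thm:main}) is deduced in Section \ref{sec:clt}. Section \ref{sec:disc} comments on the method and works out a two-state example.

\section{The model and the tools used}\label{sec:model}
We first fix the notation and describe the limit, and then state the tools.

\vb

{\it Model and scaling.} Let $Q=(q_{ij})_{i,j=1}^d$ be an irreducible generator matrix with invariant distribution $\vec\pi$. Fix $\vec\lambda=(\lambda_1,\ldots,\lambda_d)^{\rm T}$ with $\lambda_i\ge0$, as well as $\mu>0$ and $\alpha>0$. The pair $(M^N(\cdot),J^N(\cdot))$ is the right-continuous Markov chain on ${\mathbb Z}_{\ge0}\times\{1,\ldots,d\}$ with generator
\begin{align*}
L^Nf(m,i)={}&N\lambda_i\big(f(m+1,i)-f(m,i)\big)+\mu m\big(f(m-1,i)-f(m,i)\big)\\
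&+N^\alpha\sum_{j=1}^d q_{ij}f(m,j).
\end{align*}
Put $\lambda_\infty:=\vec\pi^{\rm T}\vec\lambda$ and $\beta:=\min\{\alpha,1\}/2$. For a given $\varrho_0\ge0$, let $\varrho(\cdot)$ solve $\varrho'=\lambda_\infty-\mu\varrho$ with $\varrho(0)=\varrho_0$. The process of interest is
\[
U^N(t):=\frac{M^N(t)-N\varrho(t)}{N^{1-\beta}}.
\]

{\it The limit.} With $\Pi:=\vec1\vec\pi^{\rm T}$, the {\it deviation matrix} is $D:=\int_0^\infty(e^{Qt}-\Pi)\,\DD t$. Directly from this definition, $QD=\Pi-I$ and $\vec\pi^{\rm T}D=\vec0^{\rm T}$. As in \cite{ABMTT}, let
\[
\Th:=\sum_{i,j=1}^d\lambda_i\lambda_j(\pi_iD_{ij}+\pi_jD_{ji}).
\]
Write $\Delta:={\rm diag}\{\vec\lambda\}-\lambda_\infty I$ and $\vec h:=D\vec\lambda$. The two identities for $D$ give
\begin{equation}\label{eq:h}
Q\vec h=-\Delta\vec1,\qquad \vec\pi^{\rm T}\Delta\vec h=\tfrac12\Th.
\end{equation}
In particular $\Th=-2\sum_i\pi_ih_i(Q\vec h)_i=\sum_{i,j}\pi_iq_{ij}(h_j-h_i)^2\ge0$. Define
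\begin{equation}\label{eq:sigma}
\sigma^2(s):=\big(\lambda_\infty+\mu\varrho(s)\big)1_{\{\alpha\ge1\}}+\Th\,1_{\{\alpha\le1\}},\qquad
v(t):=\int_0^te^{2\mu s}\sigma^2(s)\,\DD s.
\end{equation}
With $W$ a standard Brownian motion, our task is to show that
\begin{equation}\label{eq:goal}
V^N(t):=e^{\mu t}U^N(t)-U^N(0)\ \Rightarrow\ V(t):=\int_0^t\sigma(s)e^{\mu s}\,\DD W(s)
\end{equation}
as processes. The limit $V$ is continuous and centered Gaussian, with independent increments and variance $v(t)$. Weak convergence of processes refers to the Skorokhod $J_1$ topology. As the limit is continuous, convergence in $\Sk[0,\infty)$ follows from convergence in every $\Sk[0,T]$. We therefore fix $T>0$ and keep all times in $[0,T]$.

\vb

{\it Tools.} The first is Dynkin's formula in exponential form.

\begin{lemma}\label{lem:dynkin}
Fix $N$ and a deterministic initial state. Let $f(t,m,i)>0$ be continuously differentiable in $t$, and suppose that $2^{-m}f$ and $g:=(\partial_tf+L^Nf)/f$ are bounded. Then
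\[
\frac{f(t,M^N(t),J^N(t))}{f(0,M^N(0),J^N(0))}\,\exp\left(-\int_0^tg(s,M^N(s),J^N(s))\,\DD s\right)
\]
is a martingale.
\end{lemma}

\begin{proof}
Stopped when $M^N$ first exceeds $n$, the chain has finitely many states, and the claim follows from Dynkin's formula and integration by parts; cf.\ \cite[Lemma 4.3.2]{EK}. The stopped processes are dominated by a fixed multiple of $2^A$, with $A$ the number of arrivals in $[0,T]$. This is integrable, since $A$ is stochastically smaller than a Poisson variable with mean $NT\max_i\lambda_i$. Now let $n\to\infty$.
\end{proof}

The second is the usual criterion for weak convergence.

\begin{lemma}\label{lem:bill}{\rm\cite[Thms.\ 15.1 and 15.5]{BILL}}
Let $X^N$ be random elements of $\Sk[0,T]$ whose finite-dimensional distributions converge to those of a continuous process $X$. If, for every $y>0$,
\[
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\PP\Big(\sup_{|t-s|\le\delta}|X^N(t)-X^N(s)|>y\Big)=0,
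\]
then $X^N\Rightarrow X$.
\end{lemma}

We also use Doob's inequality: a nonnegative right-continuous martingale with mean one exceeds the level $y$ with probability at most $1/y$. Finally, random vectors converge in distribution to a Gaussian vector if their moment generating functions ({\sc mgf}s) converge pointwise to its {\sc mgf}.

\section{An exponential martingale for the queue}\label{sec:mart}
For the limit process, $\exp(\theta V(t)-\frac12\theta^2v(t))$ is a martingale for each $\theta\in\R$. In this section we find its counterpart for finite $N$. We assume that the initial states are deterministic and that the sequence $U^N(0)$ is bounded.

Fix $\theta\in\R$. All $O(\cdot)$ terms below hold for large $N$, with deterministic constants that do not depend on $N$, on $t\in[0,T]$, or on the current state of the chain.

We start with an algebraic identity. For $x\in\R$ let
\[
\vec r(x):=\vec1+x\,\vec h+x^2D\Delta\vec h.
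\]
By \eqref{eq:h} we have $Q\vec h+\Delta\vec1=\vec0$ and $QD\Delta\vec h+\Delta\vec h=\Pi\Delta\vec h=\frac12\Th\vec1$. Hence
\begin{equation}\label{eq:r}
(Q+x\Delta)\,\vec r(x)=\tfrac12\Th\,x^2\,\vec1+x^3\Delta D\Delta\vec h.
\end{equation}
Now introduce the following functions of $t$, and the test function built from them:
\[
w:=\theta e^{\mu t},\qquad z:=1+N^{\beta-1}w,\qquad x:=N^{\beta-\alpha}w,\qquad f(t,m,i):=z^m\,r_i(x).
\]
Because $2\beta=\min\{\alpha,1\}$, the quantities $z-1$, $x$ and $r_i(x)-1$ are $O(N^{-\beta})$. So for large $N$ the function $f$ is positive and $2^{-m}f$ is bounded.

We compute $g=(\partial_tf+L^Nf)/f$. The time derivative of $z^m$ is $\mu mz^{m-1}(z-1)$, which cancels the departure term $\mu m(z^{m-1}-z^m)$. The arrivals contribute $N\lambda_i(z-1)=N^\beta\lambda_\infty w+N^\alpha x\Delta_{ii}$. Therefore
\begin{align}
g&=N^\beta\lambda_\infty w+\frac{N^\alpha\big((Q+x\Delta)\vec r(x)\big)_i+\mu x\,r_i'(x)}{r_i(x)}\nonumber\\
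&=N^\beta\lambda_\infty w+\tfrac12N^{2\beta-\alpha}\,\Th\,w^2+O(N^{-\beta}),\label{eq:g}
\end{align}
where we used \eqref{eq:r} and $N^\alpha x^2=N^{2\beta-\alpha}w^2=O(1)$. Thus $g$ is bounded for each large $N$, and Lemma \ref{lem:dynkin} provides a positive martingale $\EE^N_\theta(\cdot)$ starting at $1$.

To express it in terms of $V^N$, substitute $M^N=N\varrho+N^{1-\beta}U^N$ and expand $\log z$. As $N^{3\beta-2}$ and $N^{\beta-1}$ are at most $N^{-\beta}$, we find at each time $t$
\begin{equation}\label{eq:f}
\log f(t,M^N,J^N)=N^\beta w\varrho-\tfrac12N^{2\beta-1}w^2\varrho+wU^N+O\big(N^{-\beta}(1+|U^N|)\big).
\end{equation}
Subtract from \eqref{eq:f} its value at time $0$ and the integral of \eqref{eq:g}. The differential equation for $\varrho$ gives $(w\varrho)'=\lambda_\infty w$, so the terms of order $N^\beta$ cancel. It also gives $(w^2\varrho)'=w^2(\lambda_\infty+\mu\varrho)$. Since $|U^N(t)|\le|U^N(0)|+|V^N(t)|$, we are left with
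\begin{align}
\log\EE^N_\theta(t)={}&\theta V^N(t)-\frac{\theta^2}2\int_0^te^{2\mu s}\Big[N^{2\beta-1}\big(\lambda_\infty+\mu\varrho(s)\big)+N^{2\beta-\alpha}\,\Th\Big]\DD s\label{eq:log}\\
&+O\big(N^{-\beta}(1+|V^N(t)|)\big).\nonumber
\end{align}
The expression in square brackets equals $\sigma^2(s)$ if $\alpha=1$, and $\sigma^2(s)+O(N^{-|\alpha-1|})$ otherwise. With
\[
\eta_N:=N^{-\beta}+N^{-|\alpha-1|}1_{\{\alpha\ne1\}},
\]
which tends to $0$, we have proved the following.

\begin{proposition}\label{prop:mart}
Let the initial states be deterministic, with $U^N(0)$ bounded. For every $\theta\in\R$ there is a constant $K_\theta$ such that, for all large $N$, the process $\EE^N_\theta(\cdot)$ is a positive martingale with mean one, and
\begin{equation}\label{eq:key}
\Big|\log\EE^N_\theta(t)-\theta V^N(t)+\tfrac12\theta^2v(t)\Big|\le K_\theta\,\eta_N\big(1+|V^N(t)|\big),\qquad 0\le t\le T.
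\end{equation}
\end{proposition}

\section{The functional clt for the number of molecules}\label{sec:clt}
We now read off \eqref{eq:goal} from \eqref{eq:key}. The first three steps are carried out under the assumptions of Prop.\ \ref{prop:mart}, and the last one allows random initial states. Write $S^N:=\sup_{t\le T}|V^N(t)|$. The letter $K$ denotes constants that do not depend on $N$ and may change from one occurrence to the next.

\subsection*{Step 1: exponential moments}
Fix $c>0$ and use \eqref{eq:key} with $\theta=\pm(c+1)$. Once $K_\theta\eta_N\le1$ for both signs,
\[
e^{c|V^N(t)|}\le K\big(\EE^N_{c+1}(t)+\EE^N_{-c-1}(t)\big).
\]
Doob's inequality gives $\PP(S^N>y)\le Ke^{-cy}$ for all $y>0$. As $c$ is arbitrary,
\begin{equation}\label{eq:exp}
\limsup_{N\to\infty}\E\,e^{cS^N}<\infty\qquad\mbox{for every }c>0.
\end{equation}

\subsection*{Step 2: finite-dimensional distributions}
Take $0=t_0<\cdots<t_n\le T$ and $\theta_1,\ldots,\theta_n\in\R$, and put
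\begin{align*}
P^N&:=\prod_{k=1}^n\frac{\EE^N_{\theta_k}(t_k)}{\EE^N_{\theta_k}(t_{k-1})},\\
G^N&:=\sum_{k=1}^n\Big(\theta_k\big(V^N(t_k)-V^N(t_{k-1})\big)-\tfrac12\theta_k^2\big(v(t_k)-v(t_{k-1})\big)\Big).
\end{align*}
Successive conditioning shows that $\E P^N=1$. We have $|G^N|\le K(1+S^N)$, and $|\log P^N-G^N|\le K\eta_N(1+S^N)$ by \eqref{eq:key}. The mean value theorem then gives $|P^N-e^{G^N}|\le K\eta_Ne^{KS^N}$, so that by \eqref{eq:exp}
\begin{equation}\label{eq:mgf}
\E\,e^{G^N}=1+O(\eta_N).
\end{equation}
This says that the joint {\sc mgf} of the increments of $V^N$ converges to that of the increments of $V$. Since $V^N(0)=V(0)=0$, the finite-dimensional distributions converge.

\subsection*{Step 3: tightness}
Fix $y,\delta>0$, let $\theta=\pm\delta^{-1/2}$, and put $\kappa:=2+\frac12\max_{t\le T}v'(t)$. Let $B^N$ be the event that $K_\theta\eta_N(1+S^N)\le1$ for both signs. By \eqref{eq:exp}, $\PP(B^N)\to1$. On $B^N$, Eqn.\ \eqref{eq:key} yields
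\[
\frac{\EE^N_\theta(t)}{\EE^N_\theta(s)}\ge\exp\Big(\theta\big(V^N(t)-V^N(s)\big)-\kappa\Big),\qquad s\le t\le s+\delta.
\]
For fixed $s$ the left-hand side is a martingale in $t$ with mean one. By Doob's inequality,
\[
\PP\Big(B^N\cap\Big\{\sup_{s\le t\le s+\delta}|V^N(t)-V^N(s)|>y\Big\}\Big)\le2e^{\kappa-y/\sqrt\delta}.
\]
Summing over the points $s=0,\delta,2\delta,\ldots$ in $[0,T)$ and using the triangle inequality,
\[
\limsup_{N\to\infty}\PP\Big(\sup_{|t-s|\le\delta}|V^N(t)-V^N(s)|>3y\Big)\le2\lceil T/\delta\rceil\,e^{\kappa-y/\sqrt\delta}.
\]
The bound vanishes as $\delta\downarrow0$, and Lemma \ref{lem:bill} gives $V^N\Rightarrow V$.

\subsection*{Step 4: the initial state}
Let $F$ be bounded and continuous on $\Sk[0,T]$. Denote by $\phi^N(u,i)$ the mean of $F(U^N)$ when the chain starts with $U^N(0)=u$ and $J^N(0)=i$, and by $\phi(u)$ the mean of $F$ at the path $t\mapsto e^{-\mu t}(u+V(t))$. Because $U^N(t)=e^{-\mu t}(U^N(0)+V^N(t))$, we have shown that $\phi^N(u_N,i)\to\phi(u)$ for every $i$ and every sequence of possible initial values $u_N\to u$.

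Now let the initial states be random, with $U^N(0)\Rightarrow U(0)$. Using quantile functions, choose copies $u_N$ of $U^N(0)$ that converge almost surely to a copy $u$ of $U(0)$. Then
\[
\E\min_i\phi^N(u_N,i)\le\E F(U^N)\le\E\max_i\phi^N(u_N,i),
\]
and both bounds tend to $\E\phi(u)$ by bounded convergence.

\vb

This completes the proof of the theorem of \cite{ABMTT}, which we now state in full.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, let $\alpha>0$ and $\beta=\min\{\alpha,1\}/2$. Let the laws of $(M^N(0),J^N(0))$ be such that $U^N(0)\Rightarrow U(0)$ for a real random variable $U(0)$. Then $U^N\Rightarrow U$ in $\Sk[0,\infty)$ as $N\to\infty$, where
\[
U(t)=e^{-\mu t}\left(U(0)+\int_0^t\sigma(s)e^{\mu s}\,\DD W(s)\right),
\]
$W$ is a standard Brownian motion independent of $U(0)$, and
\[
\sigma^2(s)=\begin{cases}
\lambda_\infty+\mu\varrho(s),&\alpha>1;\\
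\Th,&\alpha<1;\\
\lambda_\infty+\Th+\mu\varrho(s),&\alpha=1.
\end{cases}
\]
\end{theorem}

The condition $U^N(0)\Rightarrow U(0)$ is implicit in \cite{ABMTT}, and it is necessary for the conclusion. Stationarity of the background process, which is assumed there, is not needed.

\section{Discussion and an example}\label{sec:disc}
Both regimes are visible in the square brackets of \eqref{eq:log}. The first term is the quadratic term of $\log z$, and accounts for arrivals and departures. The second is the quadratic term of \eqref{eq:r}, and accounts for the background process. The exponent $\beta$ is the largest for which the factors $N^{2\beta-1}$ and $N^{2\beta-\alpha}$ both stay bounded, and $\alpha$ decides which of them survives.

The exact cancellation of the departure term uses the fact that $\mu$ does not depend on the background state. We make no claim about the models with modulated service in \cite{BDM16,JMDW,LPM}. For the present model, the argument gives somewhat more than weak convergence: for deterministic initial states with $U^N(0)$ bounded, \eqref{eq:mgf} shows that the {\sc mgf} of $V^N(t)$ converges, with error $O(\eta_N)$.

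\subsection{The case of two states}
Let $d=2$, $q_1:=q_{12}$, $q_2:=q_{21}$ and $\bar q:=q_1+q_2$. Then $e^{Qt}-\Pi=e^{-\bar qt}(I-\Pi)$, so that
\[
D=\frac{I-\Pi}{\bar q},\qquad\vec h=\frac{\vec\lambda-\lambda_\infty\vec1}{\bar q},\qquad\Th=\frac{2q_1q_2}{\bar q^3}(\lambda_1-\lambda_2)^2.
\]
The numerical experiment in \cite[Section 5.1]{ABMTT} has $(q_1,q_2)=(1,3)$, $\vec\lambda=(1,4)^{\rm T}$, $\mu=1$ and $\varrho_0=0$, for which $\lambda_\infty=7/4$ and $\Th=27/32$. Let the system start empty. Apply \eqref{eq:mgf} with $n=1$, $t_1=t$ and $\theta_1=\theta e^{-t}$, and average over $J^N(0)$. For fixed $t$ and $\theta$ this gives
\[
\E\,e^{\theta U^N(t)}=\exp\left(\frac{\theta^2}2\left[\frac74(1-e^{-t})1_{\{\alpha\ge1\}}+\frac{27}{64}(1-e^{-2t})1_{\{\alpha\le1\}}\right]\right)+O(\eta_N).
\]
The error is $O(N^{-1/2})$ for $\alpha=1$ and $\alpha=3/2$, and $O(N^{-1/4})$ for $\alpha=1/2$. These upper bounds are consistent with the slower convergence observed in \cite{ABMTT} for $\alpha=1/2$.

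\end{document}
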